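\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\{0,1\}^*}

\begin{document}

\title{A Short Proof of Tadaki's Theorem on the Number of
Codewords of Optimal Prefix-Free Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
\boldmath
An optimal prefix-free machine $V$ decodes an instantaneous code in which
a symbol $s$ may have many codewords.
Tadaki proved that if a right-computable function $f(s)$ bounds
the number $\#V^{-1}(s)$ of these codewords from above for every $s$,
then $f(s)-\#V^{-1}(s)$ tends to infinity.
His argument adjusts $f$ until it is exact infinitely often,
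and then uses it to compute program-size complexity on an infinite set.
We give a direct induction that needs neither step.
A single machine searches for a symbol with many long codewords,
and optimality supplies one more codeword, a short one.
We also include brief self-contained proofs, by standard methods,
of Tadaki's results on the distribution of codeword lengths.
\end{abstract}

\section{Introduction}

Algorithmic information theory measures the information in
a finite binary string by the length of its shortest program.
In the formulation of Chaitin~\cite{C75},
programs are run on an \textit{optimal prefix-free machine} $V$.
No halting program extends another,
so $V$ is the decoder of an instantaneous code:
the outputs are its symbols,
and the programs in $V^{-1}(s)$ are the codewords of the symbol $s$.

Tadaki~\cite{T10} studied how many codewords a symbol has in such a code.
He showed that $V$ can be chosen so that
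$\#V^{-1}(s)$ has a computable upper bound,
but that no such bound is tight.
Precisely, if $V$ is optimal and $f\colon\X\to\N$ is right-computable
(computably approximable from above),
with $\#V^{-1}(s)\le f(s)$ for all $s$,
then the gap $f(s)-\#V^{-1}(s)$ tends to infinity
\cite[Theorem~7]{T10}.
We take this to be the main theorem of \cite{T10},
and our purpose is to simplify its proof.

The only earlier proof we know is the original one
\cite[Lemma~5, Theorems~6 and~7]{T10},
whose idea Tadaki attributes to Meyer and Loveland~\cite{L69}.
Supposing that the gap does not diverge, it proceeds in four steps.
(a) Choose the least value that the gap takes infinitely often.
(b) Subtract it from $f$ and repair the result on a finite exceptional set,
obtaining an upper bound that is exact infinitely often.
(c) Use this bound to recognize, for infinitely many $s$,
that all codewords of $s$ have been enumerated,
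and thereby compute the complexity of $s$.
(d) Show that complexity cannot be computed on an infinite set.

The first three steps serve to certify that a list of codewords is
\textit{complete}.
Our observation is that an incomplete list will do,
provided that its members are \textit{long}.
A symbol that is the first to be found with such a list
has a short description, and hence a codeword that is not on the list.
This lowers the gap by one and gives an induction.
The induction replaces (a), steps (b) and (c) disappear,
and no incomputability theorem is proved or quoted.
The only property of program size that we use is the definition of optimality.

The device of describing an object briefly as the first result of a search
is that of Berry's paradox.
It underlies step (d) and the classical incomputability and
incompleteness theorems \cite{ZL70,C74}.
Using short descriptions repeatedly is also similar in spirit to
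the lower bound of Beigel et al.~\cite{B06} on
the number of guesses needed to enumerate Kolmogorov complexity.
Our contribution is to apply the search directly to partial lists of codewords.

Section~\ref{preliminaries} fixes the definitions.
Section~\ref{number} proves the main theorem, Theorem~\ref{main},
and derives the two consequences drawn from it in \cite{T10}.
Section~\ref{distribution}, which is independent of Section~\ref{number},
treats the results of \cite{T10} on the lengths of codewords.
There we only shorten the presentation, using known techniques.

\section{Preliminaries}
\label{preliminaries}

\subsection{Basic Notation}

We write $\N$ for the set of nonnegative integers,
$\X$ for the set of finite binary strings,
$\abs{p}$ for the length of a string $p$,
and $\#S$ for the number of elements of a set $S$.
Listing strings by length, and lexicographically within each length,
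identifies $\X$ with $\N$.
Expressions such as $s\ge n$ and $s\to\infty$ refer to this identification.
A set of strings is \textit{prefix-free} if
none of its members is a proper prefix of another.
An example is $\{\,0^n1\mid n\in\N\,\}$.

A function $f\colon\X\to\N$ is \textit{right-computable} when
the relation $f(s)\le m$ between $s$ and $m$ is
recursively enumerable (r.e.).
This includes all total recursive functions.

\subsection{Algorithmic Information Theory}

By a \textit{prefix-free machine} we mean a partial recursive function
$C\colon\X\to\X$ whose domain $\Dom C$ is prefix-free.
If $C(p)=s$, we call $p$ a \textit{$C$-codeword} of $s$.
The set of these codewords is $C^{-1}(s)$,
and their least length is $H_C(s)$, which is $\infty$ if there are none.

A prefix-free machine $V$ is \textit{optimal} if
to every prefix-free machine $C$ there corresponds $d\in\N$ such that,
whenever $C(p)$ is defined,
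it has a $V$-codeword of length at most $\abs{p}+d$.
Such machines exist~\cite{C75}.
Taking $C(0^n1)=n$ shows that they give every string a codeword.

\section{The Number of Codewords}
\label{number}

We first recall from \cite[Theorems~3 and~4]{T10} how
computable upper bounds arise.
Enumerate the graph of an optimal prefix-free machine $V$,
and let $l(s)$ be the length of the first codeword of $s$ to appear.
Restrict $V$ to the inputs $p$ with $\abs{p}\le l(V(p))$.
All shortest codewords survive, so the restriction is optimal,
and it gives $s$ fewer than $2^{l(s)+1}$ codewords.

The main theorem says that every bound of this kind overshoots
by an amount tending to infinity.

\begin{theorem}[{Tadaki \cite[Theorem~7]{T10}}]\label{main}
If $V$ is an optimal prefix-free machine and
$f\colon\X\to\N$ is a right-computable function with
$\#V^{-1}(s)\le f(s)$ for every $s\in\X$, then
\begin{equation*}
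  \lim_{s\to\infty}\bigl(f(s)-\#V^{-1}(s)\bigr)=\infty.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
We must show that, for each $k\in\N$, the set
\begin{equation*}
  A_k=\{\,s\in\X\mid f(s)<\#V^{-1}(s)+k\,\}
\end{equation*}
is finite.
Since $A_0$ is empty,
it suffices to assume that $A_{k+1}$ is infinite and
deduce that $A_k$ is infinite.

On input $0^n1$, let a prefix-free machine $C$ search for
a string $s\ge n$ and a finite set $P$ of $V$-codewords of $s$,
\textit{all longer than $2n$}, such that
\begin{equation}\label{search}
  f(s)\le\#P+k.
\end{equation}
These conditions are r.e.
The machine stops at the first pair $(s_n,P_n)$ it finds and outputs $s_n$.
The search always succeeds:
only finitely many strings have a $V$-codeword of length at most $2n$,
so some $s\ge n$ in $A_{k+1}$ has none,
and for this $s$ we can take $P=V^{-1}(s)$.

By optimality, there is $d\in\N$ such that every $s_n$ has
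a $V$-codeword of length at most $n+1+d$.
For $n>d$ this codeword is too short to belong to $P_n$.
Thus $\#P_n<\#V^{-1}(s_n)$, and \eqref{search} gives $s_n\in A_k$.
As $s_n\ge n$, the set $A_k$ is infinite.
\end{IEEEproof}

In particular, under the same hypotheses,
$\#V^{-1}(s)=f(s)$ holds only finitely often.
This is \cite[Theorem~6]{T10},
which is now a consequence rather than a step of the proof.
The next two statements are \cite[Corollary~8 and Theorem~9]{T10}.

\begin{corollary}\label{unbounded}
For an optimal prefix-free machine $V$,
no $M\in\N$ satisfies $\#V^{-1}(s)\le M$ for all $s\in\X$.
\end{corollary}

\begin{IEEEproof}
Otherwise Theorem~\ref{main} would apply to the constant function $f=M$,
whose gap never exceeds $M$.
\end{IEEEproof}

\begin{corollary}\label{infinite}
Given an optimal prefix-free machine $V$,
there is an optimal prefix-free machine $W$ with $H_W=H_V$
under which every string has infinitely many codewords.
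\end{corollary}

\begin{IEEEproof}
As in \cite{T10}, we reuse the extensions of a redundant codeword.
By Corollary~\ref{unbounded},
some string has distinct $V$-codewords $q,r$ with $\abs{r}\le\abs{q}$.
Let $W$ agree with $V$ on $\Dom V\setminus\{q\}$, and put
\begin{equation*}
  W(q0^i1p)=V(p)\qquad(i\in\N,\ p\in\Dom V).
\end{equation*}
We have replaced $q$ by a prefix-free set of its extensions,
so $W$ is a prefix-free machine.
Varying $i$ gives each string infinitely many codewords.
The removal of $q$ changes no minimum length, because $r$ remains.
Neither does the addition of $q0^i1p$, which is longer than $p$.
Hence $H_W=H_V$, and $W$ is optimal.
\end{IEEEproof}

\section{The Distribution of Codewords}
\label{distribution}

We now count codewords by length.
Fix an optimal prefix-free machine $U$ and
a recursive bijection $b\colon\N\times\X\to\X$.
Write $H(s)=H_U(s)$ and $H(n,s)=H(b(n,s))$,
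and for a prefix-free machine $C$ put
\begin{equation*}
  S_C(n,s)=\{\,p\in C^{-1}(s)\mid\abs{p}\le n\,\}.
\end{equation*}
The three theorems below are \cite[Theorems~11, 13, and~14]{T10}.
A corresponding estimate for the programs of length exactly $n$
on a universal machine appears in the notes of
G\'acs~\cite[Theorem~1.7.1]{G21}.

In \cite{T10} the upper bound is deduced from the coding theorem.
We instead apply the interval construction from
a standard proof of that theorem (see \cite{G21,LV08}),
so that universal probability is not needed.
For a string $w$, let $I_w=[0.w,\,0.w+2^{-\abs{w}})$.
A set of strings is prefix-free exactly when
these intervals are pairwise disjoint.
In particular, $\sum_{p\in\Dom C}2^{-\abs{p}}\le1$.

\begin{theorem}\label{upper}
For each prefix-free machine $C$ there is $d\in\N$ such that
$\#S_C(n,s)\le2^{n-H(n,s)+d}$ for all $n\in\N$ and $s\in\X$.
\end{theorem}

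\begin{IEEEproof}
Enumerate without repetition the triples $(n,s,k)$ with
$k\in\N$ and $2^k\le\#S_C(n,s)$.
Starting at $0$, assign them consecutive half-open intervals,
giving length $2^{k-n-2}$ to $(n,s,k)$.
Summing first over $k$, we find that the total length is at most
\begin{equation*}
  \sum_{n,s}\#S_C(n,s)\,2^{-n-1}
  =\sum_{p\in\Dom C}\;\sum_{n\ge\abs{p}}2^{-n-1}\le1.
\end{equation*}
The interval of $(n,s,k)$ therefore lies in $[0,1)$ and
contains some $I_w$ of half its length, so that $\abs{w}=n-k+3$.
Map the first such $w$ to $b(n,s)$.
This defines a prefix-free machine,
whence $H(n,s)\le n-k+c$ for a constant $c$ and all enumerated triples.
If $S_C(n,s)$ is nonempty, the largest admissible $k$ gives
$\#S_C(n,s)<2^{k+1}\le2^{n-H(n,s)+c+1}$.
\end{IEEEproof}

The bound is attained by padding, as in \cite{T10,G21}.
Reserving one initial bit for a copy of $U$ makes optimality immediate,
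and removes the need for \cite[Lemma~12]{T10} at this point.

\begin{theorem}\label{lower}
There are an optimal prefix-free machine $V$ and $d\in\N$ such that,
for all $n\in\N$ and $s\in\X$,
\begin{enumerate}
  \item $\#S_V(n,s)\le2^{n-H(n,s)+d}$, and
  \item $\#S_V(n,s)\ge2^{n-H(n,s)-d}$ if $n-H(n,s)\ge d$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $q\in\Dom U$ and $t\in\X$, put $V(0q)=U(q)$ and
\begin{equation*}
  V(1qt)=s\quad\text{if }U(q)=b(\abs{1qt},s).
\end{equation*}
If one input of the second kind is a prefix of another,
then they share the same $q$, and hence the same length and output.
So $V$ is a well-defined prefix-free machine,
and the inputs $0q$ make it optimal.
If $n-H(n,s)\ge1$, take a shortest $U$-codeword $q$ of $b(n,s)$.
All $2^{n-H(n,s)-1}$ strings $1qt$ of length $n$ lie in $S_V(n,s)$.
This proves (ii) for every $d\ge1$,
and Theorem~\ref{upper} gives (i) for large $d$.
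\end{IEEEproof}

Finally, the lower bound cannot hold without optimality.

\begin{theorem}\label{converse}
If a prefix-free machine $V$ satisfies condition~(ii) of
Theorem~\ref{lower} for some $d\in\N$ and all $n$ and $s$,
then it is optimal.
\end{theorem}

\begin{IEEEproof}
We follow \cite{T10}, but code the excess length in unary.
The prefix-free machine $0^j1p\mapsto b(\abs{p}+2j,U(p))$ yields
$c\in\N$ such that $H(H(s)+2j,s)\le H(s)+j+c$ for all $j$ and $s$.
Take $j=c+d$ and $n=H(s)+2j$.
Then $n-H(n,s)\ge d$, so $S_V(n,s)$ is nonempty.
Thus $H_V(s)\le H(s)+2(c+d)$ for every $s$.
\end{IEEEproof}

\end{document}
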